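# A Short Proof of Connected Superlevel Sets in (Deep) Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of a theorem of Zeng, Doan, and Romberg on the landscape of policy optimization. The theorem concerns policies computed by an over-parameterized neural network. It says that all superlevel sets of the average reward are connected, and that the connecting paths can be chosen independently of the reward ("equiconnectedness").

Existing arguments treat the wide first layer and the narrowing later layers with different tools. We observe that a later layer, once transposed, poses the same problem as the first, so that one elementary exchange lemma handles the entire network. The proof also allows a first layer of width $|\mathcal S|+1$ in place of $2|\mathcal S|$, where $|\mathcal S|$ is the number of states. The accompanying minimax equalities for robust reinforcement learning reduce to the bilinear minimax theorem.

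## 1 Introduction

The objective of reinforcement learning (RL) is in general not a concave function of the policy, and a neural network parameterization adds a second source of non-concavity. Zeng et al. [2023] showed that one consequence of concavity nevertheless survives. In an ergodic Markov decision process (MDP), under a network whose first layer is wide and whose later layers narrow, any two parameters are joined by a path along which performance never falls below that of the worse endpoint. A single path works for all rewards.

Their proof adapts the analysis of supervised learning in Nguyen [2019]. It uses six lemmas, four of which are established by reference to earlier papers. Our goal is a proof that has fewer ingredients and can be given in full.

### 1.1 Main Contribution

We prove the neural network theorem of Zeng et al. [2023, Theorem 2], including equiconnectedness, under a weaker width assumption. The simplification has two sources.

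The first is the choice of what to prove. We show that the map from parameters to policies has a continuous right inverse and connected fibers. This property is preserved by composition, so it can be checked one operation at a time.

The second is that only one operation needs an argument, namely

$$
(u_i,v_i)_{i=1}^n\longmapsto \sum_{i=1}^n g(u_i)v_i^\top ,\qquad \text{where the values of } g \text{ span } \mathbb R^m \text{ and } n>m. \tag{1}
$$

When $g$ is the response of a neuron across the states, (1) describes the first layer together with its outgoing weights. When $g$ is the identity, (1) is the transposed matrix product in any later layer. The requirements that the first layer be wide and that the later layers narrow are both the inequality $n>m$.

### 1.2 Related Works

We draw on the literature on MDP geometry and on neural network landscapes, and record here what is borrowed from each.

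**State-Action Distributions.** The description of an MDP by a polytope of state-action distributions is classical [Manne, 1960; Derman, 1970]. Müller and Montúfar [2022, Theorem 66] and Zeng et al. [2023] obtain connected superlevel sets for tabular policies by following segments in this polytope. We use the same argument and claim no novelty for it. Games between a policy and a reward have also been studied in these coordinates [Zahavy et al., 2021].

**Connected Level Sets in Deep Learning.** Setting the outgoing weights of a redundant neuron to zero and then moving it is a known device [Venturi et al., 2019; Nguyen, 2019]. The closest work to ours is Nguyen [2021], which uses it to match the first layers of two networks, one neuron at a time, with a single spare neuron. The exchange procedure in our Lemma 2 and the widths in our Assumption 3 come from that paper, and our Lemma 3 comes from Nguyen [2019]. For the later layers, Nguyen [2021] invokes a separate theorem of Nguyen [2019]. Our observation is that the exchange procedure makes that theorem unnecessary.

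**Lifting Paths Through Layers.** Paths are lifted through matrix products in the study of linear networks by Freeman and Bruna [2017] and Trager et al. [2020]. The latter count the connected components of every fiber of matrix multiplication, so the fiber statement in our Lemma 2 is known when $g$ is the identity. Petzka and Sminchisescu [2021] realize output paths layer by layer in nonlinear networks under rank conditions. Our Lemma 1 is a standard fact of elementary topology.

**Other Approaches.** Thoma et al. [2026] derive connected sublevel sets from a mountain pass theorem. They require a differentiable objective that increases at infinity and has no suboptimal stationary point, which is not assumed here.

### 1.3 Comparison with the Existing Proof

The shortest earlier argument we know of is that of Zeng et al. [2023], with the first layers matched as in Nguyen [2021]. The table shows what becomes of its steps. Numbers on the left refer to Zeng et al. [2023].

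| Step in the existing proof | In this paper |
|---|---|
| Deform the first layer until its output has full rank (Lemma 1) | Removed, except for the spanning fact behind it |
| Match the first layers of the two networks (Lemma 2) | Kept, and stated for the map (1) |
| Deform all later weight matrices to full rank (Lemma 5) | Removed |
| Solve for the first layer by nested pseudo-inverses, and connect to that solution (Lemmas 3 and 4) | Removed |
| Join full-rank matrices through full-rank matrices (Lemma 6, from Evard and Jafari [1994]) | Removed |
| Interpolate state-action distributions (Theorem 1) | Kept |

The only added ingredient is the composition rule in our Lemma 1.

**Outline of the paper.** Sections 2 and 3 state the results for tabular and neural policies. Section 4 deduces the minimax equalities, and Section 5 concludes. The appendices contain the proofs of both theorems, which use none of the works above.

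## 2 Connected Superlevel Sets for Tabular Policies

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, and transition kernel $\mathcal P$. A policy $\pi\in\Delta_{\mathcal A}^{\mathcal S}$ is an $|\mathcal S|\times|\mathcal A|$ matrix whose rows are probability vectors. It induces the transition matrix

$$
P^\pi_{s',s}=\sum_{a}\mathcal P(s'\mid s,a)\,\pi(a\mid s).
$$

**Assumption 1.** *Every policy induces an irreducible and aperiodic Markov chain.*

Each $\pi$ then has a unique stationary distribution $\mu_\pi=P^\pi\mu_\pi$, and all entries of $\mu_\pi$ are positive. Put $\widehat\mu_\pi(s,a)=\mu_\pi(s)\pi(a\mid s)$. For a reward $r\in\mathbb R^{|\mathcal S|\times|\mathcal A|}$, the long-run average reward is

$$
J_r(\pi)=\sum_{s,a}r(s,a)\widehat\mu_\pi(s,a)=\langle r,\widehat\mu_\pi\rangle .
$$

We keep the terminology of Zeng et al. [2023], in which "connected" means path-connected.

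**Definition 1.** A set is *connected* if any two of its points are joined by a continuous path inside it.

**Definition 2.** A family $\{f_y:\mathcal X\to\mathbb R\}_{y\in\mathcal Y}$ is *equiconnected* if any $x_1,x_2\in\mathcal X$ are joined by a continuous path $p:[0,1]\to\mathcal X$ with

$$
f_y(p(\alpha))\ge\min\{f_y(x_1),f_y(x_2)\}\qquad\text{for all }\alpha\in[0,1],\ y\in\mathcal Y .
$$

Such a path stays in every superlevel set that contains its endpoints. Equiconnectedness therefore implies that all superlevel sets of all the $f_y$ are connected.

**Theorem 1** (Zeng et al. [2023]). *Let Assumption 1 hold. Then the family $\{J_r\}_r$ is equiconnected on $\Delta_{\mathcal A}^{\mathcal S}$. In particular, $\{\pi: J_r(\pi)\ge\lambda\}$ is connected for every $r$ and $\lambda$.*

The proof, in Appendix A.1, identifies policies with points of the convex set

$$
\mathcal Q=\Big\{q\in\Delta_{\mathcal S\times\mathcal A}:\ \sum_a q(s',a)=\sum_{s,a}\mathcal P(s'\mid s,a)\,q(s,a)\ \text{ for all } s'\Big\},
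$$

on which every $J_r$ is linear.

## 3 Connected Superlevel Sets for Neural Network Policies

The states have pairwise distinct feature vectors $\phi(s)\in\mathbb R^d$, which form the rows of a matrix $X\in\mathbb R^{|\mathcal S|\times d}$. The network consists of hidden layers with activation $\sigma$ and a softmax output layer, $L\ge2$ layers in all. Its widths are $n_0=d,\ n_1,\dots,\ n_L=|\mathcal A|$.

Layer $k$ has parameters $(W_k,b_k)\in\Omega_k=\mathbb R^{n_{k-1}\times n_k}\times\mathbb R^{n_k}$. For $\theta\in\Omega=\Omega_1\times\dots\times\Omega_L$, the policy $\pi_\theta$ is given by

$$
Z_1=XW_1+\mathbf 1b_1^\top,\qquad Z_k=\sigma(Z_{k-1})W_k+\mathbf 1b_k^\top\quad(2\le k\le L),\qquad \pi_\theta=\psi(Z_L).
$$

Here $\mathbf 1$ is the all-one vector, $\sigma$ acts on each entry, and the softmax $\psi$ acts on each row.

**Assumption 2.** *The function $\sigma$ is strictly monotonic and maps $\mathbb R$ onto $\mathbb R$. It satisfies no identity $\sigma(x)\equiv\sum_{i=1}^m p_i\,\sigma(x-\tau_i)$ with $m\geq 1$, nonzero coefficients $p_i$, and distinct nonzero shifts $\tau_i$.*

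**Assumption 3.** *The widths satisfy $n_1>|\mathcal S|$ and $n_2>n_3>\dots>n_L$.*

Assumptions 1 and 2 are those of Zeng et al. [2023]. Their width condition, $n_1\ge2|\mathcal S|$ and $n_1>n_2>\dots>n_L$, implies Assumption 3. The next statement therefore contains their Theorem 2.

**Theorem 2.** *Let Assumptions 1–3 hold. Then the family $\{\theta\mapsto J_r(\pi_\theta)\}_{r\in\mathbb R^{|\mathcal S|\times|\mathcal A|}}$ is equiconnected on $\Omega$. In particular, $\{\theta\in\Omega: J_r(\pi_\theta)\ge\lambda\}$ is connected for every $r$ and $\lambda$.*

The proof begins in Appendix A.2. It assigns to each strictly positive policy a standard network that depends continuously on the policy. Every network can be deformed into its standard one without changing its policy. To join two networks, we bring both to standard form and follow the path of Theorem 1 in between.

## 4 Application to Minimax Theorems in Robust Reinforcement Learning

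Suppose that an adversary chooses the reward from a nonempty compact convex set $\mathcal C$. Zeng et al. [2023] obtain the minimax equality for this game from equiconnectedness and a minimax theorem in Simons [1995].

The following special case of the theorem of Sion [1958] is enough. If $\mathcal K$ and $\mathcal C$ are nonempty convex subsets of a Euclidean space and $\mathcal C$ is compact, then

$$
\sup_{q\in\mathcal K}\min_{r\in\mathcal C}\langle r,q\rangle=\min_{r\in\mathcal C}\sup_{q\in\mathcal K}\langle r,q\rangle. \tag{2}
$$

By Appendix A.1, $\widehat\mu_\pi$ ranges over all of $\mathcal Q$. Taking $\mathcal K=\mathcal Q$, where compactness makes the suprema attained, gives the first equality.

**Corollary 1.** *Under Assumption 1,*

$$
\max_{\pi}\min_{r\in\mathcal C}J_r(\pi)=\min_{r\in\mathcal C}\max_\pi J_r(\pi).
$$

By Appendix A.2, $\widehat\mu_{\pi_\theta}$ ranges over the convex set $\mathcal Q_+$ of all strictly positive points of $\mathcal Q$. Taking $\mathcal K=\mathcal Q_+$ in (2) gives the second.

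**Corollary 2.** *Under Assumptions 1–3,*

$$
\sup_{\theta\in\Omega}\min_{r\in\mathcal C}J_r(\pi_\theta)=\min_{r\in\mathcal C}\sup_{\theta\in\Omega}J_r(\pi_\theta).
$$

The suprema in Corollary 2 need not be attained, because a softmax policy gives positive probability to every action.

## 5 Conclusions & Future Work

The connectedness theorem for neural policies follows from the convexity of $\mathcal Q$ and one exchange lemma, applied layer by layer. The proof uses invertibility of $\sigma$ only in layers $2$ through $L-1$. It would be interesting to find a substitute for that step which covers ReLU, and to decide whether the later widths must decrease.

## A Proof of Theorems

### A.1 Proof of Theorem 1

Every $\widehat\mu_\pi$ lies in $\mathcal Q$, because $\mu_\pi=P^\pi\mu_\pi$. Conversely, given $q\in\mathcal Q$, put $\nu(s)=\sum_aq(s,a)$ and choose a policy with $q(s,a)=\nu(s)\pi(a\mid s)$. The equations defining $\mathcal Q$ say that $\nu=P^\pi\nu$. Hence $\nu=\mu_\pi>0$ and $q=\widehat\mu_\pi$. Thus $\pi\mapsto\widehat\mu_\pi$ is a bijection onto $\mathcal Q$, with the continuous inverse

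$$
\pi(a\mid s)=\frac{q(s,a)}{\sum_{a'}q(s,a')}. \tag{3}
$$

Given $\pi_1$ and $\pi_2$, apply (3) to the segment $(1-\alpha)\widehat\mu_{\pi_1}+\alpha\widehat\mu_{\pi_2}$ in $\mathcal Q$. This gives a path from $\pi_1$ to $\pi_2$ on which $J_r$ equals $(1-\alpha)J_r(\pi_1)+\alpha J_r(\pi_2)$ for every $r$. $\blacksquare$

### A.2 Proof of Theorem 2

**Definition 3.** A map $F:\mathcal X\to\mathcal Y$ between subsets of Euclidean spaces is *liftable* if it has a continuous right inverse $R:\mathcal Y\to\mathcal X$ and every fiber $F^{-1}(y)$ is connected.

Surjective linear maps are liftable, as are bijections with a continuous inverse. If $F$ is liftable, then so is $(x,z)\mapsto(F(x),z)$, which has right inverse $(y,z)\mapsto(R(y),z)$ and fibers $F^{-1}(y)\times\{z\}$.

Let $\Pi_+$ be the set of strictly positive policies. We use two intermediate results, proved in Appendices B and C.1.

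**Proposition 1.** *Under Assumptions 2 and 3, the map $\theta\mapsto\pi_\theta$ from $\Omega$ to $\Pi_+$ is liftable.*

**Lemma 1.** *The preimage of a connected set under a liftable map is connected. A composition of liftable maps is liftable.*

By Appendix A.1, $\pi\mapsto\widehat\mu_\pi$ restricts to a bijection, with continuous inverse, from $\Pi_+$ onto the convex set $\mathcal Q_+$. So $M(\theta)=\widehat\mu_{\pi_\theta}$ defines a liftable map $M:\Omega\to\mathcal Q_+$.

Given $\theta_1,\theta_2\in\Omega$, let $I\subseteq\mathcal Q_+$ be the segment from $M(\theta_1)$ to $M(\theta_2)$. By Lemma 1, some path joins $\theta_1$ to $\theta_2$ inside $M^{-1}(I)$. A linear function on $I$ attains its minimum at an endpoint. Therefore, for every $\theta$ on this path and every $r$,

$$
J_r(\pi_\theta)=\langle r,M(\theta)\rangle\ge\min\{J_r(\pi_{\theta_1}),J_r(\pi_{\theta_2})\}.\qquad\blacksquare
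$$

## B Proof of Proposition 1

We need two more lemmas, proved in Appendices C.2 and C.3.

**Lemma 2** (Exchange). *Let $g:\mathbb R^e\to\mathbb R^m$ be a map whose values span $\mathbb R^m$, and let $n>m$. Then the map*

$$
T:(\mathbb R^e)^n\times(\mathbb R^\ell)^n\to\mathbb R^{m\times\ell},\qquad T(u,v)=\sum_{i=1}^ng(u_i)v_i^\top,
$$

*is liftable for every $\ell\geq1$.*

**Lemma 3.** *Under Assumption 2, the vectors $\sigma(Xw+\beta\mathbf 1)$, with $w\in\mathbb R^d$ and $\beta\in\mathbb R$, span $\mathbb R^{|\mathcal S|}$.*

We show by induction that $Z_k:\Omega_1\times\dots\times\Omega_k\to\mathbb R^{|\mathcal S|\times n_k}$ is liftable for $k=2,\dots,L$.

**The case $k=2$.** Let $g(w,\beta)=\sigma(Xw+\beta\mathbf 1)$. Let $u_i$ consist of the $i$th column of $W_1$ and the $i$th entry of $b_1$, and let $v_i^\top$ be the $i$th row of $W_2$. Then

$$
\sigma(Z_1)W_2=\sum_{i=1}^{n_1}g(u_i)v_i^\top .
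$$

Since $n_1>|\mathcal S|$, Lemmas 2 and 3 show that this is a liftable function of $(W_1,b_1,W_2)$. We obtain $Z_2$ by carrying $b_2$ along and then applying the surjective linear map $(Y,b_2)\mapsto Y+\mathbf 1b_2^\top$. By Lemma 1, $Z_2$ is liftable.

**The case $k\ge3$.** For $H\in\mathbb R^{|\mathcal S|\times n_{k-1}}$ and $W\in\mathbb R^{n_{k-1}\times n_k}$, let $u_i^\top$ be the $i$th row of $W$ and $v_i$ the $i$th column of $H$. Then

$$
(HW)^\top=\sum_{i=1}^{n_{k-1}}u_iv_i^\top .
$$

Since $n_{k-1}>n_k$, Lemma 2 with $g$ the identity on $\mathbb R^{n_k}$ shows that $(H,W)\mapsto HW$ is liftable. Writing $\theta_{<k}$ for the parameters of the first $k-1$ layers, we factor $Z_k$ as

$$
(\theta_{<k},W_k,b_k)\mapsto(Z_{k-1},W_k,b_k)\mapsto(\sigma(Z_{k-1}),W_k,b_k)\mapsto(\sigma(Z_{k-1})W_k,\,b_k)\mapsto Z_k .
$$

The first map is liftable by induction. The second is liftable because a strictly monotonic bijection of $\mathbb R$ has a continuous inverse. The third is the matrix product just considered, and the fourth is linear and surjective. By Lemma 1, $Z_k$ is liftable.

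**The softmax.** The map $\psi:\mathbb R^{|\mathcal S|\times|\mathcal A|}\to\Pi_+$ has the entrywise logarithm as a continuous right inverse. Its fiber over $\pi$ is the affine space $\{\log\pi+c\mathbf 1^\top:c\in\mathbb R^{|\mathcal S|}\}$. So $\psi$ is liftable, and by Lemma 1 so is $\theta\mapsto\pi_\theta=\psi(Z_L)$. $\blacksquare$

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma 1

Let $F$ be liftable with continuous right inverse $R$, let $K$ be a connected subset of its codomain, and let $x_1,x_2\in F^{-1}(K)$. Choose a path $p$ in $K$ from $F(x_1)$ to $F(x_2)$. Go from $x_1$ to $R(F(x_1))$ inside their common fiber, follow $R\circ p$ to $R(F(x_2))$, and go on to $x_2$ inside its fiber. This path lies in $F^{-1}(K)$.

If $G$ is also liftable, the two right inverses compose to a continuous right inverse of $G\circ F$. Each fiber $F^{-1}(G^{-1}(z))$ is connected by the first part. $\blacksquare$

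### C.2 Proof of Lemma 2

Choose $u^\star=(u_1^\star,\dots,u_n^\star)$ so that $g(u_1^\star),\dots,g(u_m^\star)$ is a basis of $\mathbb R^m$. The linear map $v\mapsto T(u^\star,v)$ is then surjective, so it has a linear right inverse $B$. Thus $Y\mapsto(u^\star,B(Y))$ is a continuous right inverse of $T$. It remains to join an arbitrary $(u,v)\in T^{-1}(Y)$ to $(u^\star,B(Y))$ inside the fiber.

Call an index $i$ *redundant* if $g(u_i)=\sum_{k\ne i}c_k\,g(u_k)$ for some scalars $c_k$. In that case $T$ is constant along the path

$$
v_i(\alpha)=(1-\alpha)v_i,\qquad v_k(\alpha)=v_k+\alpha c_kv_i\quad(k\ne i),\qquad \alpha\in[0,1].
$$

At its end $v_i(1)=0$, so $T$ no longer depends on $u_i$. Hence, *if $i$ is redundant, we can move $u_i$ to any point without leaving the fiber or changing the other $u_k$.*

We now arrange $u_j=u_j^\star$ for $j=1,\dots,n$ in turn. Suppose $u_k=u_k^\star$ for all $k<j$. Then some index $i\ge j$ is redundant:

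- If $j>m$, take $i=j$, since $g(u_1),\dots,g(u_m)$ is a basis.
- If $j\le m$, the $n>m$ vectors $g(u_k)$ satisfy a nontrivial linear relation. It involves some $i\ge j$, since the first $j-1$ vectors are independent.

If $i\ne j$, move $u_i$ to $u_j$, which makes $j$ redundant. In either case, we can now move $u_j$ to $u_j^\star$.

After $n$ steps we reach a point $(u^\star,v')$ of the fiber. The segment from it to $(u^\star,B(Y))$ stays in the fiber, because $T(u^\star,\cdot)$ is linear. $\blacksquare$

### C.3 Proof of Lemma 3

Choose $w$ outside the finitely many hyperplanes $(\phi(s)-\phi(s'))^\perp$ with $s\ne s'$, so that the numbers $t_s=\phi(s)^\top w$ are distinct. If the vectors do not span, some $c\ne0$ satisfies $\sum_sc_s\,\sigma(t_s+\beta)=0$ for all $\beta$. Pick $s_0$ with $c_{s_0}\ne0$ and substitute $x=t_{s_0}+\beta$. This gives

$$
\sigma(x)=\sum_{s\ne s_0,\ c_s\ne0}\Big(-\frac{c_s}{c_{s_0}}\Big)\,\sigma\big(x-(t_{s_0}-t_s)\big)\qquad\text{for all }x\in\mathbb R .
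$$

The sum is nonempty because $\sigma\not\equiv0$, and its shifts are distinct and nonzero. This contradicts Assumption 2. $\blacksquare$
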